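# GLOBAL CONVERGENCE OF SQUARE-ROOT NEWTON STEPS UNDER THE RATIO TEST FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Bai, Xu and Jin observed that, near the central path of a linear optimization problem, a single condition gives both feasibility and quadratic convergence of Darvay's square-root Newton step. We prove a global counterpart. At any strictly feasible point other than the target center, every step of length at most one that preserves positivity reduces the proximity to that center. If the step length is chosen by the ratio test alone, with any fixed fraction $\rho\in(0,1)$ of the distance to the boundary, then the centering iterates converge from every strictly feasible start, ultimately quadratically. In contrast, when the exponent $1/2$ in the centering equation is replaced by any larger one, including the classical exponent $1$, centering can cycle in six variables for $\rho$ close to one. As applications, we prove linear convergence of a feasible method that uses no proximity test and, for solvable problems, of an infeasible method with an arbitrary fixed update parameter. The centering bound depends only on the dimension, $\rho$, the tolerance and the initial centrality. Our worst-case bounds are not polynomial in the dimension.

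**Key words:** *linear optimization, interior-point method, square-root direction, ratio test, global convergence*

**Mathematics Subject Classification:** *90C05, 90C51, 65K05*

## 1 Introduction

We study the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge 0\}$$

together with its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$.

Primal-dual interior-point methods (IPMs) apply Newton's method to the equations of the central path; see [13]. Each step raises two questions: is the new iterate positive, and is it better than the old one? Working with the full-Newton step infeasible method of Roos [12], Zhang, Bai, Xu and Jin [17] pointed out a gap between the known conditions for feasibility and for quadratic convergence of the classical step. They noted that the gap disappears for Darvay's direction [2], which linearizes $\sqrt{xs/\mu}=e$. With $v=\sqrt{xs/\mu}$, the condition $\|e-v\|<1$ gives both properties. They proposed large feasibility updates and adaptive updates as further problems.

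Two facts lead us to look beyond this condition.

1. It is local. Reducing $\mu$ by a constant factor moves $\|e-v\|$ to the order of $\sqrt n$.
2. Implementations commonly use a *ratio test*: they move a fixed fraction $\rho$, close to one, of the distance to the boundary [8]. This rule checks feasibility and nothing else.

It is therefore natural to ask whether feasibility enforces convergence on the whole interior. We show that it does for the square-root direction, once the ratio test supplies a fixed margin.

- **Descent.** From a strictly feasible point other than the $\mu$-center, every positive iterate reached with a step length in $(0,1]$ has smaller $\|e-v\|$ (Theorem 4.2).
- **No jamming.** Suppose the proximity is bounded and the target changes at a bounded rate. Then the ratio test never lets $\min\{1,v_{\min}\}$ fall by more than a factor that is independent of $A$, $b$ and $c$ (Theorem 4.4).
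- **Global convergence.** For every fixed $\rho\in(0,1)$, centering by the ratio test converges from every strictly feasible start, ultimately quadratically (Theorem 4.10).
- **Large updates.** For any fixed update parameter $\theta\in(0,1)$, a feasible method without any proximity test converges linearly (Theorem 4.11). On solvable problems, so does the method of [17] with the ratio test added to both of its steps (Theorem 4.12).
- **Sharpness of the exponent.** For every $a>1/2$, centering based on $(xs/\mu)^a=e$ cycles on a problem with six variables when $\rho$ is close enough to one (Theorem 5.1). For the classical direction, $\rho\ge0.98$ suffices.

The second result is the difficult one. The function $\|e-v\|^2$ is finite on the boundary, so its decrease does not keep the iterates away from the boundary. We show that the small products $x_is_i$ can fall substantially only if one of their factors grows, and that the geometry of the feasible set limits such growth.

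The closest earlier work that we know is by Kojima, Megiddo and Mizuno [6]. Their convergent step rules, one of which is polynomial, also use only the distances to the boundary. Those rules shorten the fraction when the distances are small, whereas ours keeps it fixed. For primal affine scaling, a fixed fraction up to $2/3$ gives convergence [15], while $0.999$ can fail [9].

Other methods control large updates by a barrier-type proximity function [10], a wide neighborhood [1], a divergence along geodesics [11], or an inner iteration that is not Newton's method [5]. A recent unified analysis of full-step infeasible methods covers many transformations of the centering equation, including the square root, within a small neighborhood [7]. We know of no earlier global convergence theorem for the square-root direction under a fixed-fraction rule alone.

Our contribution concerns convergence without such safeguards. It does not improve the polynomial bounds of safeguarded methods: the constant in Theorem 4.4 deteriorates very rapidly with $n$.

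Section 2 recalls the search directions, and Section 3 describes the methods. Section 4 contains the analysis. Section 5 constructs the cycles, and Section 6 concludes.

Throughout, $e$ is the all-one vector and $\|\cdot\|$ is the Euclidean norm. Products, quotients and powers of vectors are componentwise, and $v_{\min}$ is the smallest component of $v$. We write $z=(x,s)$ and usually suppress $y$.

## 2 Preliminaries

### 2.1 The central path

A pair $(x,s)$ is *strictly feasible* if it is feasible for $(P)$ and $(D)$ and $x,s>0$. If such a pair exists, then for each $\mu>0$ exactly one feasible pair satisfies $xs=\mu e$. It is called the $\mu$-center. Moreover, the feasible pairs with $x^Ts$ below any given bound form a bounded set [13]. As in [2, 17], we use

$$v=\sqrt{xs/\mu},\qquad \sigma=\sigma(x,s;\mu)=\|e-v\|.$$

### 2.2 The square-root direction

At a strictly feasible pair, Darvay's direction is the unique solution of

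$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=2\left(\sqrt{\mu xs}-xs\right).\tag{2.1}$$

Put

$$d=\sqrt{x/s},\qquad d_x=\frac{\Delta x}{\sqrt\mu\,d},\qquad d_s=\frac{d\,\Delta s}{\sqrt\mu},\qquad \delta=\frac{d_x-d_s}{2}.\tag{2.2}$$

Then $d_x+d_s=2(e-v)$ and $d_x^Td_s=0$. Consequently,

$$d_x=e-v+\delta,\qquad d_s=e-v-\delta,\qquad \|\delta\|=\sigma .\tag{2.3}$$

### 2.3 The perturbed problems

Let $\xi>0$, $r_b^0=b-\xi Ae$ and $r_c^0=c-\xi e$. For $0<\nu\le1$, the problems $(P_\nu)$ and $(D_\nu)$ are obtained by replacing $b$ and $c$ with $b-\nu r_b^0$ and $c-\nu r_c^0$. The pair $x=s=\xi e$ is the $\xi^2$-center for $\nu=1$.

For $\mu=\nu\xi^2$, the feasibility direction of [17] solves

$$\begin{aligned}
A\Delta x&=\theta\nu r_b^0,\\
A^T\Delta y+\Delta s&=\theta\nu r_c^0,\\
s\Delta x+x\Delta s&=(1-\theta)\sqrt{\mu xs}-xs .
\end{aligned}\tag{2.4}$$

After a step of length $\alpha$, the equality constraints hold with $\nu$ replaced by $(1-\alpha\theta)\nu$.

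## 3 Methods Controlled by the Ratio Test

Fix $\rho\in(0,1)$. A step length $\alpha\in(0,1]$ is *admissible* if

$$x+\alpha\Delta x\ge(1-\rho)x,\qquad s+\alpha\Delta s\ge(1-\rho)s.\tag{3.1}$$

The *ratio test* selects the largest admissible length. This is $\min\{1,\rho\alpha_{\max}\}$, where $\alpha_{\max}$ is the step length to the boundary.

### 3.1 Centering and the feasible method

Both methods start from a strictly feasible pair, use direction (2.1), and choose each step length by the ratio test.

- The *centering method* keeps $\mu>0$ fixed.
- The *feasible method* sets $\mu=(1-\theta)x^Ts/n$ before every step, for a fixed $\theta\in(0,1)$.

### 3.2 The infeasible method

The following is the method of [17] with a free parameter $\theta$. The actual reduction of the residuals is determined by the ratio test. The proximity is used only to end the inner loop.

> **Infeasible method with the ratio test**
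>
> **Input:** $\tau\in(0,\tfrac12]$; $\ \varepsilon>0$; $\ \theta,\rho\in(0,1)$; $\ \xi>0$.
>
> Set $x:=s:=\xi e$, $\ y:=0$, $\ \nu:=1$, $\ \mu:=\xi^2$.
>
> **While** $\max\{x^Ts,\|b-Ax\|,\|c-A^Ty-s\|\}>\varepsilon$:
>
> 1. *Feasibility step:* move along (2.4), with length $\alpha$ given by the ratio test.
> 2. *Update:* set $\nu:=(1-\alpha\theta)\nu$ and $\mu:=\nu\xi^2$.
> 3. *Centering steps:* while $\sigma(x,s;\mu)>\tau$, move along (2.1), with length given by the ratio test.

## 4 Analysis of the Methods

### 4.1 The effect of one step

Let $(x^+,s^+)$ result from a step of length $\alpha\in(0,1]$ along (2.1), and set

$$g=(1-\alpha)v+\alpha e\ \ge\ \alpha e .$$

By (2.3),

$$x^+=\sqrt\mu\,d\,(g+\alpha\delta),\qquad s^+=\sqrt\mu\,d^{-1}(g-\alpha\delta).$$

If the new pair is positive, then $\tilde v=\sqrt{x^+s^+/\mu}$ satisfies

$$\tilde v^2=g^2-\alpha^2\delta^2 .\tag{4.1}$$

**Lemma 4.1.** *The following statements hold for every $i$.*

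(i) *$|\Delta x_i|/x_i$ and $|\Delta s_i|/s_i$ are at most $2\sigma/v_i$. Hence the ratio test gives $\alpha\ge\min\{1,\rho v_{\min}/(2\sigma)\}$.*

(ii) *If $x^+,s^+>0$, then $\tilde v_i\le g_i$ and $|\tilde v_i-v_i|\le2\alpha\sigma$.*

(iii) *If $\alpha$ is admissible, then $\tilde v_i\ge(1-\rho)v_i$ and $\tilde v_i^2\ge(1-\rho)\alpha v_i$.*

*Proof.* Part (i) follows from $\Delta x/x=d_x/v$, $\Delta s/s=d_s/v$ and (2.3). For (ii), use $g_i-\alpha|\delta_i|\le\tilde v_i\le g_i$ and $|g_i-v_i|\le\alpha\sigma$. For (iii), both numbers $g_i\pm\alpha\delta_i$ are at least $(1-\rho)v_i$, and the larger is at least $g_i\ge\alpha$. □

**Theorem 4.2.** *Let $(x,s)$ be strictly feasible, let $\alpha\in(0,1]$, and suppose $x^+,s^+>0$. If $0<\gamma\le\min\{1,\tilde v_{\min}\}$, then*

$$\sigma(x^+,s^+;\mu)^2\le\left(1-\frac{2\alpha\gamma}{\alpha+\gamma}\right)\sigma^2\le\bigl(1-\min\{\alpha,\gamma\}\bigr)\sigma^2 .$$

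*Proof.* By (4.1) and $g_i\ge\alpha$,

$$(1-\tilde v_i)^2-(1-g_i)^2=\alpha^2\delta_i^2\left(\frac{2}{g_i+\tilde v_i}-1\right)\le\alpha^2\delta_i^2\left(\frac2{\alpha+\gamma}-1\right).$$

Sum over $i$, using $\|e-g\|=(1-\alpha)\sigma$ and $\|\delta\|=\sigma$. This gives the first inequality. The second holds because the harmonic mean of two numbers is at least their minimum. □

For $\alpha=1$ and $\sigma<1$, we may take $\gamma=\sqrt{1-\sigma^2}$. The theorem then reduces to Darvay's estimate [2, Lemma 5.2]:

$$\sigma(x^+,s^+;\mu)\le\frac{\sigma^2}{1+\sqrt{1-\sigma^2}}.\tag{4.2}$$

It also bounds the number of full steps when the starting point is far from the center.

**Corollary 4.3.** *Let $0<\tau<1$. Suppose that $k$ consecutive full steps (2.1), with fixed $\mu$ and initial vector $v^0$, are admissible. Then $\sigma\le\tau$ after these steps if*

$$k\ge\left\lceil\log_2\log_2\left(2+\frac1{v^0_{\min}}\right)\right\rceil+\frac{2}{1-\rho}\log\frac n{\tau^2}.$$

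*Proof.* After one full step, $v\le e$ and hence $\sigma^2\le n$. By Lemma 4.1(iii), after $j$ steps we have $v_{\min}\ge(1-\rho)(v^0_{\min})^{2^{-j}}$. This is at least $(1-\rho)/2$ once $j$ reaches the first term of the bound. By Theorem 4.2, each further step multiplies $\sigma^2$ by at most $1-(1-\rho)/2$. □

### 4.2 A lower bound for $v_{\min}$

When steps are shortened, Theorem 4.2 leaves open the possibility that $\alpha$ and $v_{\min}$ tend to zero together. The next theorem excludes this.

Consider a finite or infinite sequence of strictly feasible pairs $z^t=(x^t,s^t)$. Suppose that $z^{t+1}$ is obtained from $z^t$ along (2.1), with target $\mu_t$ and any admissible length $\alpha_t$. Put $v^t=\sqrt{x^ts^t/\mu_t}$. We assume that, for some $K\ge1$ and all $t$,

$$\|e-v^t\|\le K,\qquad \left|\sqrt{\mu_{t+1}}-\sqrt{\mu_t}\right|\le K\alpha_t\sqrt{\mu_t}.\tag{4.3}$$

**Theorem 4.4.** *There is a constant $\kappa=\kappa(n,\rho,K)\in(0,1]$ such that every sequence as above satisfies*

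$$v^t_{\min}\ge\kappa\min\{1,v^0_{\min}\}\qquad\text{for all }t.$$

We deduce this from a statement about a group of coordinates that is much smaller than the rest.

**Proposition 4.5.** *There is a constant $M=M(n,\rho,K)>1$ with the following property. Let $B\subseteq\{1,\dots,n\}$ be nonempty, let $T$ be an iteration index, and let $0<\omega\le1$. Suppose that*

$$v^0_{\min}\ge\omega,\qquad v_i^T\ge\omega\ \ (i\notin B),\qquad \sum_{i\in B}v_i^t\ge\sum_{i\in B}v_i^T\ \ (t\le T).\tag{4.4}$$

*Then $\sum_{i\in B}v_i^T\ge\omega M^{-4}$.*

*Proof of Theorem 4.4 from Proposition 4.5.* Write $v^t_{(1)}\le\dots\le v^t_{(n)}$ for the ordered components. Set $\omega_n=\min\{1,v^0_{\min}\}$ and $\omega_{k-1}=\omega_k/(nM^4)$.

Suppose that $v^t_{(k+1)}\ge\omega_k$ for all $t$; this is vacuous for $k=n$. We claim that $v^t_{(1)}+\dots+v^t_{(k)}\ge\omega_kM^{-4}$ for all $t$. Otherwise, let $T$ be the first index at which this fails, and let $B$ index the $k$ smallest components of $v^T$. Then (4.4) holds with $\omega=\omega_k$, contradicting the proposition.

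It follows that $v^t_{(k)}\ge\omega_{k-1}$ for all $t$. Downward induction on $k$ gives the theorem with $\kappa=(nM^4)^{-n}$. □

Sections 4.3–4.5 prove the proposition by contradiction. In these sections, $C$ denotes positive constants depending only on $n,\rho,K$, which may change from line to line. The number $M$ is taken sufficiently large in terms of $n,\rho,K$.

### 4.3 The small coordinates

Dividing $b$, $c$ and all iterates by $\sqrt{\mu_T}$, and all targets by $\mu_T$, we may assume $\mu_T=1$. Define

$$L=\frac1{1-\rho},\qquad w^t=\sqrt{x^ts^t},\qquad V_t=\sum_{i\in B}w_i^t,\qquad h_t=\alpha_t\sqrt{\mu_t}.$$

We call $h_t$ the *duration* of step $t$. Assume (4.4), and suppose for a contradiction that

$$u:=V_T<\omega M^{-4}.$$

Lemma 4.1 gives $|w_i^{t+1}-w_i^t|\le2Kh_t$ for every $i$, and

$$|V_{t+1}-V_t|\le2nKh_t,\qquad V_t\le LV_{t+1},\qquad h_tV_t\le LV_{t+1}^2.\tag{4.5}$$

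For $k\le l\le T$, put

$$H_{k,l}=\sum_{t=k}^{l-1}h_t,\qquad R_k=u+H_{k,T}.$$

By (4.5), $V_k\le CR_k$. Let $t_0$ be the smallest index with $R_{t_0}\le Mu$. We refer to the indices $t_0,\dots,T$ as the *window*.

For pairs $z=(x,s)$ and $z'=(x',s')$ of arbitrary sign, define

$$q(z)=\sum_{i\in B}x_is_i,\qquad \langle z,z'\rangle=\sum_{i\in B}(x_is_i'+x_i's_i).$$

Thus $q(z-z')=q(z)+q(z')-\langle z,z'\rangle$, and $0\le q(z^t)\le V_t^2$. Finally, let

$$U_t=\frac{z^{t+1}-z^t}{h_t},\qquad \mathcal U=\operatorname{conv}\{U_t:t_0\le t<T\}.$$

The coordinates outside $B$ hardly move during the window. As a result, the indefinite form $q$ is almost convex on $\mathcal U$.

**Lemma 4.6.** *For sufficiently large $M$:*

(i) *$V_t\ge u/2$ and $v_i^t\le1/4$ for all $t$ in the window and all $i\in B$;*

(ii) *$R_{t_0}\ge u\sqrt M/C$;*

(iii) *$q(U)\ge-C$ and $q(U-U')\ge-M^{-5}$ for all $U,U'\in\mathcal U$.*

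*Proof.* The total duration of the window is at most $Mu<\omega M^{-3}$. Hence, throughout the window,

$$|\sqrt{\mu_t}-1|\le KM^{-3},\qquad |w_i^t-w_i^T|\le2K\omega M^{-3}.$$

For large $M$, we obtain $\sqrt{\mu_t}\ge1/2$ and $v_i^t\le\omega/4$ for $i\in B$. Also $V_t\ge\sqrt{\mu_t}\,u$ for every $t\le T$, by (4.4). This proves (i).

Since $v^0_{\min}\ge\omega$, the index $0$ is outside the window, so $t_0\ge1$. By (4.3), $\sqrt{\mu_{t_0-1}}\ge\sqrt{\mu_{t_0}}/(1+K)$, and therefore $V_{t_0-1}\ge u/C$. Minimality of $t_0$ and (4.5) now give

$$Mu<R_{t_0}+h_{t_0-1}\le R_{t_0}+\frac{LV_{t_0}^2}{V_{t_0-1}}\le\frac{CR_{t_0}^2}{u}.$$

This proves (ii).

For (iii), let $i\notin B$. In the window, $w_i^t\ge\omega/2$. By Lemma 4.1(i), step $t$ changes $x_i$ and $s_i$ by a relative amount of at most $4Kh_t/\omega$. These amounts sum to at most $4KM^{-3}$. Writing $d^t=\sqrt{x^t/s^t}$, we get

$$|d_i^t/d_i^T-1|\le CM^{-3},\qquad |v_i^t-v_i^T|\le CM^{-3}.$$

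For a pair $Y=(Y^x,Y^s)$, define

$$\ell_i(Y)=\tfrac12\left(Y_i^x/d_i^T+Y_i^sd_i^T\right).$$

Then $Y_i^xY_i^s\le\ell_i(Y)^2$. By (2.2) and (2.3), each $U_t$ in the window, and hence each $U\in\mathcal U$, satisfies

$$|\ell_i(U)-(1-v_i^T)|\le CM^{-3}.$$

Every linear combination $Y$ of the $U_t$ has orthogonal primal and dual parts. Therefore

$$q(Y)=-\sum_{i\notin B}Y_i^xY_i^s\ge-\sum_{i\notin B}\ell_i(Y)^2 .$$

Taking $Y=U$ gives $q(U)\ge-C$. Taking $Y=U-U'$ gives $q(U-U')\ge-CM^{-6}\ge-M^{-5}$. □

Define the *effective duration* of a step and its partial sums by

$$f_t=\min\{h_t,V_{t+1}\},\qquad F_{k,l}=\sum_{t=k}^{l-1}f_t .$$

**Lemma 4.7.** *For $k<l$ in the window,*

$$\frac{q(z^l-z^k)}{H_{k,l}}\le\frac32(V_l-V_k)-\frac13F_{k,l}+M^{-4}u,\tag{4.6}$$

$$\langle z^k,z^l\rangle\le CR_k^2.\tag{4.7}$$

*Proof.* Fix a step $t$ in the window and $i\in B$. Abbreviate

$$w=w_i^t,\quad w'=w_i^{t+1},\quad h=h_t,\quad p=1-v_i^t,\quad \beta=(w'-w)/h .$$

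We have $3/4\le p\le1$ by Lemma 4.6(i), and $\beta\le p$ by Lemma 4.1(ii). Let $\zeta$ be the product of the $i$th primal and dual entries of $U_t$. Expanding $x_i^{t+1}s_i^{t+1}$ gives $w'^2=w^2+2hwp+h^2\zeta$. Hence

$$\frac32(w'-w)-h\zeta=(w+w')(p-\beta)+\left(\frac32-p\right)(w'-w).$$

If $\beta\ge0$, the right side is at least

$$w'(p-\beta)+\tfrac12\beta h\ge\tfrac p2\min\{h,w'\}.$$

If $\beta<0$, it is at least $(2p-\frac32)w+\frac32w'\ge w'$. In both cases it is at least $\frac13\min\{h,w'\}$. Summing over $B$ yields

$$h_tq(U_t)\le\tfrac32(V_{t+1}-V_t)-\tfrac13f_t.\tag{4.8}$$

Now put $H=H_{k,l}$ and $\bar U=(z^l-z^k)/H\in\mathcal U$. Since $q$ is quadratic, Lemma 4.6(iii) gives

$$\sum_{t=k}^{l-1}h_tq(U_t)=Hq(\bar U)+\sum_{t=k}^{l-1}h_tq(U_t-\bar U)\ge Hq(\bar U)-M^{-5}H.$$

Together with (4.8) and $H\le Mu$, this proves (4.6). Finally,

$$\langle z^k,z^l\rangle=q(z^k)+q(z^l)-H^2q(\bar U)\le V_k^2+V_l^2+CH^2\le CR_k^2.\qquad\square$$

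### 4.4 Long steps

Inequality (4.6) involves effective durations, while (4.7) involves actual durations. To compare them, put

$$\pi_t=h_t/V_{t+1},$$

and call a step in the window *long* if $\pi_t\ge20L$. We first show that $V$ cannot fall much for some time after a long step.

**Lemma 4.8.** *Let step $t$ be long, and let $t<l\le T$ satisfy $H_{t+1,l}\le h_t/(2L)$. Then $V_l\ge V_{t+1}/2$ and $l<T$.*

*Proof.* Put $k=t+1$ and suppose $V_l<V_k/2$, so that $l>k$. Set

$$H=H_{k,l},\qquad \lambda=H/h_t\le\frac1{2L},\qquad Y=z^l-z^k,\qquad W=z^k-z^t.$$

Both $Y/H$ and $W/h_t$ belong to $\mathcal U$. By Lemma 4.6(iii),

$$q(Y)\ge\lambda\langle Y,W\rangle-\lambda^2q(W)-M^{-5}H^2.\tag{4.9}$$

All iterates are positive, and admissibility gives $z^t\le Lz^k$. Therefore

$$\begin{aligned}
\langle Y,W\rangle&\ge-L\langle z^k,z^l\rangle-2V_k^2,\\
\langle z^k,z^l\rangle&=q(z^k)+q(z^l)-q(Y)\le2V_k^2-q(Y),\\
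\lambda q(W)&\le\lambda(1+L^2)V_k^2\le LV_k^2 .
\end{aligned}$$

Substitution into (4.9) gives

$$(1-\lambda L)\,q(Y)\ge-5L\lambda V_k^2-M^{-5}H^2 .$$

Since $1-\lambda L\ge1/2$ and $h_t\ge20LV_k$, we obtain

$$\frac{q(Y)}H\ge-\frac{10LV_k^2}{h_t}-2M^{-4}u\ge-\frac{V_k}2-2M^{-4}u .$$

On the other hand, (4.6) gives $q(Y)/H\le-\frac34V_k+M^{-4}u$. Thus $V_k\le12M^{-4}u$, contradicting Lemma 4.6(i). Hence $V_l\ge V_k/2$.

By (4.5), $V_k\ge\pi_tV_t/L\ge20V_t\ge10u$. So $V_l\ge5u>V_T$, and $l\ne T$. □

**Lemma 4.9.** *For every $k$ in the window, $H_{k,T}\le(\log M)^CF_{k,T}$.*

*Proof.* Consider the steps $k,\dots,T-1$, and put $H=H_{k,T}$. By (4.5) and Lemma 4.6(i),

$$\pi_t\le\frac{LV_{t+1}}{V_t}\le CM\le M^2,\qquad \pi_t^2\le\frac{Lh_t}{V_t}.\tag{4.10}$$

Let $J$ be the smallest integer with $2^{2^J}\ge M^2$, and set

$$Q=10(3L)^J\le(\log M)^C .$$

The *followers* of a long step $t$ are the steps $l>t$ with $H_{t+1,l}\le h_t/(2L)$. They form a consecutive block beginning at $t+1$. By Lemma 4.8, $H_{t+1,T}>h_t/(2L)$, so the total duration of this block exceeds $h_t/(2L)$.

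Call a long step $t$ *dominated* if some follower $l$ has $h_l\ge Qh_t$. Fix $l$, and let $t$ be the earliest step that it dominates. All steps dominated by $l$ lie among $t,\dots,l-1$, so their total duration is at most $2h_t\le2h_l/Q$. Summing over $l$, the dominated steps have total duration at most $2H/Q$.

If $t$ is long and not dominated, then (4.10) and Lemma 4.8 give, for each follower $l$,

$$\pi_l^2\le\frac{Lh_l}{V_l}\le2LQ\,\pi_t.\tag{4.11}$$

Set $P_j=2LQ\cdot2^{2^j}$, and let $S_j$ be the total duration of the steps with $\pi_t\le P_j$. Consider the undominated steps with $P_j<\pi_t\le P_{j+1}$. They are long, and by (4.11) all their followers have $\pi_l\le P_j$. None of these steps is therefore a follower of another, so their follower blocks are disjoint. Their total duration is thus at most $2LS_j$. It follows that

$$S_{j+1}\le(1+2L)S_j+2H/Q,$$

and hence $S_{j+1}+H/Q\le3L(S_j+H/Q)$.

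By (4.10), $S_J=H$. Therefore $H\le\frac Q{10}(S_0+H/Q)$, that is, $H\le QS_0/9$. Each step counted in $S_0$ has $h_t\le P_0f_t=4LQf_t$. Thus $H\le LQ^2F_{k,T}$. □

### 4.5 Proof of Proposition 4.5

Put $E_t=u+F_{t,T}$ and $C_1=\max\{2nK,L\}$. By (4.5), $V_t-V_{t+1}\le C_1f_t$. Together with $f_t\le V_{t+1}$ and Lemma 4.9, this gives, in the window,

$$V_t\le C_1E_t,\qquad E_t\le(1+C_1)E_{t+1},\qquad R_t\le(\log M)^CE_t.\tag{4.12}$$

In particular, Lemma 4.6(ii) yields $E_{t_0}\ge M^{1/3}u$ for large $M$.

Mark the index $t_0$. If $k$ is the latest marked index and $E_k\ge20C_1u$, mark the first $l>k$ with $E_l\le E_k/(20C_1)$. Such an index exists because $E_T=u$. By (4.12), $E$ falls by at most the factor $20C_1(1+C_1)$ between consecutive marks. So there are at least $(\log M)/C$ marked indices.

Let $k<l$ be any two marked indices. Then

$$V_l\le\frac{E_k}{20},\qquad H_{k,l}\ge F_{k,l}\ge\frac{19}{20}E_k .$$

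For large $M$, inequality (4.6) gives $q(z^l-z^k)/H_{k,l}\le-E_k/5$, and hence $q(z^l-z^k)\le-E_k^2/6$. Some $i\in B$ therefore satisfies

$$(x_i^l-x_i^k)(s_i^l-s_i^k)\le-\frac{E_k^2}{6n}.$$

Exactly one of the variables $x_i,s_i$ has increased. Color the pair $(k,l)$ with that variable. At most $2n$ colors are used.

Suppose the color is $x_i$; the case of $s_i$ is symmetric. Then

$$(x_i^l-x_i^k)\,s_i^k\ge\frac{E_k^2}{6n}.\tag{4.13}$$

Since $x_i^ks_i^k\le V_k^2\le C_1^2E_k^2$, this implies

$$x_i^l\ge\left(1+\frac1{6nC_1^2}\right)x_i^k.\tag{4.14}$$

Inequality (4.13) also limits all later growth of $x_i$. For $l\le t\le T$, (4.7) and (4.12) give

$$x_i^ts_i^k\le\langle z^k,z^t\rangle\le(\log M)^CE_k^2 .$$

Since $x_i^ls_i^k\ge E_k^2/(6n)$, we obtain

$$x_i^t\le(\log M)^Cx_i^l.\tag{4.15}$$

Consider marked indices $k_0<k_1<\dots<k_j$ whose consecutive pairs all have the same color. Apply (4.15) to the first pair and (4.14) to the others. This gives $j\le C\log\log M$.

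We finish with Seidenberg's labeling argument for the Erdős–Szekeres theorem [3, 14]. Label each marked index with the vector that records, for each color, the length of the longest chain of that color ending there. If $k<l$, the entry belonging to the color of $(k,l)$ is larger at $l$ than at $k$. The labels are therefore distinct, so

$$\frac{\log M}{C}\le(1+C\log\log M)^{2n}.$$

This is false when $M$ is sufficiently large in terms of $n,\rho,K$. The contradiction proves Proposition 4.5, and with it Theorem 4.4. □

### 4.6 Analysis of the centering method

**Theorem 4.10.** *Let $\mu>0$ and $\rho\in(0,1)$. From every strictly feasible pair, the centering method converges to the $\mu$-center. Once $\sigma\le\rho/3$, all steps are full and satisfy $\sigma(x^+,s^+;\mu)\le\sigma^2$.*

*More precisely, let $\sigma_0$ be the initial proximity, and put*

$$\gamma=\kappa\bigl(n,\rho,\max\{1,\sigma_0\}\bigr)\min\{1,v^0_{\min}\}.$$

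*For $0<\tau\le1/2$, the method reaches $\sigma\le\tau$ within*

$$\left\lceil\frac{4\sigma_0}{\rho\gamma}\right\rceil+\left\lceil\frac4\rho\log\frac1\tau\right\rceil\tag{4.16}$$

*steps.*

*Proof.* By Theorem 4.2, the proximities $\sigma_t$ are nonincreasing. Thus (4.3) holds with $K=\max\{1,\sigma_0\}$, and Theorem 4.4 gives $v^t_{\min}\ge\gamma$ for all $t$.

While $\sigma_t\ge1/2$, Lemma 4.1(i) gives $\min\{\alpha_t,\gamma\}\ge\rho\gamma/(2\sigma_t)$. By Theorem 4.2,

$$\sigma_{t+1}\le\sigma_t\sqrt{1-\frac{\rho\gamma}{2\sigma_t}}\le\sigma_t-\frac{\rho\gamma}4 .$$

Once $\sigma_t\le1/2$, the current and all later iterates have $v_{\min}\ge1/2$. Then $\alpha_t\ge\rho/2$ and $\sigma_{t+1}^2\le(1-\rho/2)\sigma_t^2$. This proves (4.16) and $\sigma_t\to0$.

If $\sigma_t\le\rho/3$, then $v^t_{\min}\ge2/3$, so Lemma 4.1(i) gives $\alpha_t=1$ and (4.2) applies. Finally, the iterates are bounded, and every limit point is feasible with $xs=\mu e$. They therefore converge to the $\mu$-center. □

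The same proof gives (4.16) with $\gamma$ replaced by the smallest value of $\min\{1,v_{\min}\}$ that actually occurs in the run.

### 4.7 The iteration bounds

**Theorem 4.11.** *Let $\theta,\rho\in(0,1)$, and let $(x^0,s^0)$ be strictly feasible. Put*

$$\gamma_0^2=\frac{n\min_ix_i^0s_i^0}{(x^0)^Ts^0},\qquad K=3\sqrt{\frac n{1-\theta}},\qquad \kappa=\kappa(n,\rho,K).$$

*Every iterate of the feasible method satisfies*

$$x_is_i\ge(1-\theta)\kappa^2\gamma_0^2\,\frac{x^Ts}{n},\qquad i=1,\dots,n.$$

*For $0<\varepsilon<(x^0)^Ts^0$, the method reaches $x^Ts\le\varepsilon$ within*

$$\left\lceil\frac{K}{\rho\theta\kappa\gamma_0}\log\frac{(x^0)^Ts^0}{\varepsilon}\right\rceil$$

*steps.*

*Proof.* At every iterate, $\|v\|^2=n/(1-\theta)$. Hence $\sigma\le\sqrt{n+\|v\|^2}\le K/2$. Since $\sqrt{\mu_t}=\sqrt{(1-\theta)/n}\,\|\sqrt{x^ts^t}\|$, Lemma 4.1(ii) gives

$$\left|\sqrt{\mu_{t+1}}-\sqrt{\mu_t}\right|\le\left\|\sqrt{x^{t+1}s^{t+1}}-\sqrt{x^ts^t}\right\|_\infty\le K\alpha_t\sqrt{\mu_t}.$$

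Thus (4.3) holds. As $\min\{1,v^0_{\min}\}\ge\gamma_0$, Theorem 4.4 gives $v^t_{\min}\ge\kappa\gamma_0$. This is the first claim, and it implies $\alpha_t\ge\rho\kappa\gamma_0/K$.

For each step,

$$\|\tilde v\|\le\|g\|\le(1-\alpha)\|v\|+\alpha\sqrt n\le\left(1-\frac{\alpha\theta}2\right)\|v\|.$$

So the duality gap is multiplied by at most $\exp(-\alpha\theta)$, and the bound follows. □

Since the iterates remain in a wide neighborhood, their limit points are strictly complementary optimal pairs [4]. If no strictly feasible start is known, the method can be applied to a self-dual embedding [13, 16]. One may also use the infeasible method directly.

**Theorem 4.12.** *Let $\theta,\rho\in(0,1)$, $\tau\in(0,\frac12]$ and $\xi>0$. Suppose that $(P)$ and $(D)$ have an optimal pair, and let $\chi\ge1$ satisfy $\|x^*+s^*\|_\infty\le\chi\xi$ for one such pair. For $0<\varepsilon<3n\xi^2$, the infeasible method stops within*

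$$\left\lceil\frac{36\chi^2n}{\rho\theta}\log\frac{\max\{3n\xi^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right\rceil$$

*main iterations. The number of centering steps in each main iteration is bounded in terms of $n,\rho,\theta,\tau$ alone.*

*Proof.* A main iteration starts at a strictly feasible pair for $(P_\nu)$ and $(D_\nu)$ with $\sigma\le1/2$. We bound the feasibility direction by the usual orthogonality argument [12, 17].

The pair $\bar x=\nu\xi e+(1-\nu)x^*$, $\bar s=\nu\xi e+(1-\nu)s^*$ is feasible for the same problems. Hence $(x-\bar x)^T(s-\bar s)=0$, and

$$\nu\xi\,e^T(x+s)\le x^Ts+\bar x^T\bar s\le\left(\tfrac94+\chi\right)n\nu\xi^2 .$$

Thus $e^T(x+s)\le4\chi n\xi$.

Scale direction (2.4) as in (2.2), and put

$$a_x=\frac{\theta\nu(x^*-\xi e)s}{\mu v},\qquad a_s=\frac{\theta\nu(s^*-\xi e)x}{\mu v}.$$

Since $v\ge e/2$,

$$\|a_x\|+\|a_s\|\le\frac{2\chi}{\xi}\,e^T(x+s)\le8\chi^2n.$$

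The vectors $d_x-a_x$ and $d_s-a_s$ are orthogonal, and their sum is $(1-\theta)e-v-a_x-a_s$. As $\|(1-\theta)e-v\|\le2n$, we obtain $\|d_x\|,\|d_s\|\le18\chi^2n$. The ratio test therefore gives

$$\alpha\ge\frac{\rho}{36\chi^2n}.$$

Let $v^f$ be the vector $v$ after the feasibility step and the update of $\mu$. Admissibility and the arithmetic-geometric mean inequality give

$$\frac{1-\rho}{2}\le v_i^f\le\frac{(1-\frac\alpha2)v_i+\frac\alpha2(1-\theta)}{\sqrt{1-\alpha\theta}}\le\frac{3}{2\sqrt{1-\theta}}.$$

Hence the centering loop starts with $\sigma\le2\sqrt{n/(1-\theta)}$ and $v_{\min}\ge(1-\rho)/2$. The proof of Theorem 4.10, with $K=2\sqrt{n/(1-\theta)}$, bounds its length in terms of $n,\rho,\theta,\tau$.

Each main iteration multiplies $\nu$ by at most $1-\rho\theta/(36\chi^2n)$. At its end, the residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le3n\nu\xi^2$. The stated bound follows. □

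## 5 Cycles for Larger Exponents

For $a>0$, linearizing $(xs/\mu)^a=e$ replaces the last equation of (2.1) by

$$s\Delta x+x\Delta s=\mu v\,p(v),\qquad p(t)=\frac{t^{1-2a}-t}{a}.\tag{5.1}$$

The value $a=1/2$ gives (2.1), and $a=1$ gives the classical direction. We show that Theorem 4.10 holds for no larger exponent than $1/2$.

**Theorem 5.1.** *For every $a>1/2$, there is an LO problem with $n=6$ on which the full steps (5.1), with $\mu=1$, have a strictly feasible, noncentral orbit of period three. Consequently, for all $\rho$ sufficiently close to one, centering with this direction and the ratio test fails to converge from a point of this orbit.*

*Proof.* Put

$$G(t)=t+\frac{p(t)}2=\left(1-\frac1{2a}\right)t+\frac1{2a}\,t^{1-2a}.$$

The weighted arithmetic-geometric mean inequality gives $G\ge1$. Also $G(1)=1$, $G'(1)=0$, and $G(t)<t$ for $t>1$.

*Step 1: reduction to three scalar pairs.* Suppose that numbers $v_j>0$, not all equal to one, and $u_j\in\mathbb R$, indexed modulo three, satisfy

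$$v_{j+1}\cosh(u_{j+1}-u_j)=G(v_j),\qquad \sum_{j=1}^3v_jp(v_j)=0.\tag{5.2}$$

Set $X_j=v_j\exp(u_j)$ and $S_j=v_j\exp(-u_j)$. The first condition says that

$$S_j(X_{j+1}-X_j)+X_j(S_{j+1}-S_j)=v_jp(v_j).\tag{5.3}$$

Define

$$x^t=(X_t,X_{t+1},X_{t+2},S_t,S_{t+1},S_{t+2}),\qquad s^t=(S_t,S_{t+1},S_{t+2},X_t,X_{t+1},X_{t+2}).$$

Then $(x^t)^Ts^t=2\sum_jv_j^2$. For $l\not\equiv t$ modulo three,

$$(x^t)^Ts^l=\sum_j(X_jS_{j+1}+X_{j+1}S_j)=\sum_j\bigl(2v_j^2+v_jp(v_j)\bigr)=2\sum_jv_j^2 .$$

Thus all differences of the $x^t$ are orthogonal to all differences of the $s^t$.

Choose $A$ of full row rank with null space spanned by $x^2-x^1$ and $x^3-x^1$. Put $b=Ax^1$ and $c=s^1$. All three pairs are strictly feasible. By (5.3), the difference of consecutive pairs solves the Newton system, whose solution is unique. This gives the required orbit.

*Step 2: a solution of (5.2).* Take $v_2=v_3=\eta\in(0,1)$ and $v_1=w>1$. The second condition in (5.2) becomes

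$$w^2-w^{2-2a}=2(\eta^{2-2a}-\eta^2).$$

The left side increases strictly from $0$ to $\infty$ on $[1,\infty)$, so this defines a continuous function $w=w(\eta)$.

As $\eta\to0$, we have $w=O(1+\eta^{1-a})$, so $w/G(\eta)\to0$. As $\eta\to1$, we have $w-1\sim2(1-\eta)$ and $G(\eta)-1=O((1-\eta)^2)$, so $w>G(\eta)$. Hence $w=G(\eta)$ has a smallest root $\eta_1\in(0,1)$.

On $(0,\eta_1]$, define

$$\phi_1=\operatorname{arcosh}\frac{G(w)}\eta,\qquad \phi_2=\operatorname{arcosh}\frac{G(\eta)}\eta,\qquad \phi_3=\operatorname{arcosh}\frac{G(\eta)}w,$$

and let $\Phi=\phi_1-\phi_2+\phi_3$. At $\eta_1$, we have $\phi_3=0$ and $G(w)<w=G(\eta_1)$. Thus $\Phi(\eta_1)<0$.

As $\eta\to0$, all three arguments tend to infinity, and

$$\Phi=\log\frac{2G(w)}w+o(1)=\log\left(2-\frac{1-w^{-2a}}a\right)+o(1).$$

The limit of $w$ is $1$, $\sqrt3$ or $\infty$ according as $a<1$, $a=1$ or $a>1$. The corresponding limits of $\Phi$ are $\log2$, $\log(4/3)$ and $\log(2-1/a)$, all of which are positive.

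Therefore $\Phi$ has a zero. At this zero, $u_1=0$, $u_2=\phi_1$ and $u_3=-\phi_3$ satisfy (5.2).

The orbit consists of finitely many positive pairs, so its full steps satisfy (3.1) when $\rho$ is close enough to one. □

**Example 5.2.** For the classical direction with $\mu=13$, take the scalar pairs

$$(8-3\sqrt3,\ 8+3\sqrt3),\qquad(2+\sqrt3,\ 2-\sqrt3),\qquad(2-\sqrt3,\ 2+\sqrt3).$$

Their products $X_jS_j$ are $37,1,1$. The sums $S_jX_{j+1}+X_jS_{j+1}$ are $50,14,14$, which equal $X_jS_j+13$. Since $50+14+14=2(37+1+1)$, the construction in Step 1 gives a cycle.

The smallest ratio between consecutive values of a variable is

$$\frac{2-\sqrt3}{8+3\sqrt3}>0.02 .$$

Thus the ratio test accepts all three full steps whenever $\rho\ge0.98$. By Theorem 4.10, the square-root direction converges from each of the same points.

## 6 Conclusions

For the square-root direction, the agreement between feasibility and convergence observed in [17] extends to the whole interior. Positivity gives descent, and any fixed fraction to the boundary gives convergence, with bounds independent of the problem data. No larger exponent gives convergence for every fraction. These results allow an arbitrary fixed update parameter in the infeasible method.

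Three questions remain open here. The first is the true dependence of $\kappa$ on $n$, for which our proof gives no polynomial estimate. The second is whether Theorem 4.10 holds for some exponents below $1/2$. The third is whether the centering loop can be removed from the infeasible method, as it is absent from the feasible one.
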